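# Sharp Limits on the Robustness of Temporal Autocorrelation-Based Beamforming to Voxel-Specific Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal autocorrelation-based beamformer (TAB) of Zhang and Su (2015) was designed to withstand voxel-specific noise. With $n$ sensors and finitely many well-separated active voxels, its segregation coefficient is $O(n^{-2})$. We determine how much of this survives when every voxel carries independent, temporally white noise. We assume a spherical head, radial magnetometers, uncorrelated sources and known sensor autocovariances, and we scan a concentric ball smaller than the head.

We prove that such noise can make a dense array imitate any other such array with any noise covariance. Consequently, for any two or more sources, the peak of TAB over locations and orientations can be moved arbitrarily near any silent location, for all large $n$. For $q$ sources with a common autocorrelation function, the supremum of the ratio of the false peak to the largest index at a source is exactly $(1+\sqrt q)^2/4$. For general autocorrelations, the ratio is bounded if and only if no convex combination of them vanishes at the lags used. These constructions use highly non-uniform noise. Noise of small total power $V$ leaves a segregation coefficient $O\{(1/n+V)^2\}$, and the order $V^2$ is attained.

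*Some key words:* MEG neuroimaging; Beamforming; Voxel-specific noise; Segregation coefficient; Lower bounds.

## 1 Introduction

Magnetoencephalography (MEG) records the magnetic field of neuronal currents. A beamformer estimates the current at each voxel by a weighted sum of the sensors and summarizes it in an index. The peaks of the index are read as sources. A power index cannot tell a response from strong background activity at a voxel. Zhang and Su (2015) therefore proposed to use the statistic of Ljung and Box (1978), computed from the beamformer output. White noise adds nothing to autocovariances at nonzero lags, so this index should be robust to it.

Their theory measures the focus of the map by the segregation coefficient, the ratio of the index at a silent voxel to the index at a source. For well-separated voxels they obtain the rate $n^{-2}$, against $n^{-1}$ for synthetic aperture magnetometry (SAM). However, that theory counts every voxel carrying power among $q$ sources with linearly independent lead fields. It does not cover noise at all voxels, which is the usual model of background activity (de Munck et al., 1992).

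Other theories leave the same gap. Sekihara et al. (2005) study the location bias for one source. Zhang et al. (2014) and Zhang and Liu (2015) allow several sources in spatially white sensor noise. Moiseev et al. (2011) construct unbiased multiple-source indices for a known noise covariance. Instrumental variable methods allow an unknown noise covariance, but they are different estimators (Stoica et al., 1994; Haddadi et al., 2009). We know of no earlier sharp bound on the distortion of the TAB map. Nor do we know of a description of the beamformer maps that spatially independent noise can produce under a physical forward model.

We answer both questions for the spherical model of Sarvas (1987). For a dense array, independent voxel noise turns out to be as harmful as arbitrarily correlated sensor noise (Theorem 1). This reduces the worst case for TAB to an extremal problem that does not involve the source positions (Theorem 2). We solve that problem exactly for a common autocorrelation function and find its worst-case order in general (Theorem 3). For three or more sources with a common autocorrelation function, a false peak can be forced under every rule for choosing orientations, including the SAM rule used by Zhang and Su (Theorem 4). For weak noise we extend their rate and show that the additional term is necessary (Theorem 5).

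The construction treats a layer of noise as a conducting surface made of islands and moats. Reducing a high-contrast conductor to a network is an established idea (Borcea and Papanicolaou, 1998; Camar-Eddine and Seppecher, 2002). Here the shapes of the islands are chosen so that each one acts as a prescribed sensor.

Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Sensors, sources and noise

The head $\Omega$ is the closed unit ball of $\mathbb R^3$. Radial magnetometers are placed at $s_1,\dots,s_n$ on the concentric sphere of radius $R>1$. Put $h_i(r)=|s_i-r|^{-1}$. In suitable units, the lead field matrix $l(r)$ satisfies $(l(r)\eta)_i=(r\times\eta)\cdot\nabla h_i(r)$ (Sarvas, 1987).

The indices below are unchanged when a lead field is rescaled. We therefore describe an orientation by the unit vector $\xi$ along $r\times\eta$. Fix any $R_0\in(0,1)$. The scanned dipoles and their lead fields are

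$$
\mathcal D=\{d=(r,\xi):|r|\le R_0,\ |\xi|=1,\ \xi\cdot r=0\},\qquad \mathbf x(d)=(\xi\cdot\nabla h_i(r))_{i\le n}.
$$

The centre is included only to make $\mathcal D$ compact. The measurements are

$$
\mathbf Y(t)=\sum_{k=1}^q\mathbf x_k\beta_k(t)+\varepsilon(t),\qquad \mathbf x_k=\mathbf x(d_k),\quad d_k=(r_k,\xi_k)\in\mathcal D .
$$

We assume the following throughout.

**(B1)** The empirical distribution of the sensors converges weakly to a measure $Q$ whose support contains a spherical cap.

**(B2)** The locations $r_k$ are fixed and distinct. The time-courses are centred, stationary, and uncorrelated with each other and with $\varepsilon$ at all lags. Source $k$ has variance $\gamma_k>0$ and autocorrelation vector $\rho_k=(\rho_k(1),\dots,\rho_k(J_0))\neq0$.

**(B3)** The noise is centred and temporally white, with covariance

$$
\Sigma=\sigma_0^2I_n+\int_\Omega v(r)\,l(r)l(r)^T\,dr,\qquad\sigma_0>0 .
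$$

The *noise profile* $v$ is measurable, lies between two positive constants, and does not depend on $n$.

Thus each voxel carries independent isotropic noise at its own level $v(r)$. For a weight vector $w$, write $H_w=\sum_iw_ih_i$. This function is harmonic for $|r|<R$, and

$$
w^T\mathbf x(d)=\xi\cdot\nabla H_w(r),\qquad w^T\Sigma w=\sigma_0^2|w|^2+\int_\Omega v\,|r\times\nabla H_w|^2dr. \tag{2.1}
$$

We take $n$ large enough that no $\mathbf x(d)$ vanishes, which is possible by Lemma 1 in the Appendix.

### 2.2 Neuronal activity indices

The sensor covariance is $C=\Sigma+\sum_k\gamma_k\mathbf x_k\mathbf x_k^T$. The minimum variance weight at $d$ is proportional to $C^{-1}\mathbf x(d)$. The share of source $k$ in the output variance is

$$
\pi_k(d)=\frac{\gamma_k\{\mathbf x_k^TC^{-1}\mathbf x(d)\}^2}{\mathbf x(d)^TC^{-1}\mathbf x(d)},\qquad\sum_k\pi_k(d)\le1 .
$$

Fix the number $J>J_0$ of time instants. Give $\mathbb R^{J_0}$ the inner product whose norm is $\|\rho\|^2=J(J+2)\sum_l\rho(l)^2/(J-l)$. With known autocovariances, the TAB index and its target at source $k$ are

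$$
\mathrm{TAB}(d)=\Big\|\sum_k\pi_k(d)\rho_k\Big\|^2,\qquad \mathrm{LT}_k=\|\rho_k\|^2. \tag{2.2}
$$

Zhang and Su map $\mathrm{TAB}(r,\xi(r))$, where $\xi(r)$ maximizes the SAM index.

### 2.3 Virtual arrays

Define the whitened kernel $K_n(d,d')=\mathbf x(d)^T\Sigma^{-1}\mathbf x(d')$. Let $A$ have entries $(\gamma_j\gamma_k)^{1/2}K_n(d_j,d_k)$, and let $g$ have entries $\gamma_k^{1/2}K_n(d_k,d)$. The Woodbury identity gives

$$
\pi_k(d)=\frac{\{(I+A)^{-1}g\}_k^2}{K_n(d,d)-g^T(I+A)^{-1}g}. \tag{2.3}
$$

So the sensors and the noise enter (2.2) only through $K_n$.

A *virtual array* is a finite list of harmonic polynomials $P_1,\dots,P_D$. Its lead field is $z(d)=(\xi\cdot\nabla P_a(r))_{a\le D}$, its noise covariance is $I_D$, and its kernel is $z(d)^Tz(d')$.

## 3 Theoretical results

### 3.1 What voxel-specific noise can imitate

**Theorem 1.** *For every virtual array and every $\epsilon>0$ there is a noise profile, not depending on $\sigma_0$, such that for all large $n$,*

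$$
\sup_{d,d'\in\mathcal D}|K_n(d,d')-z(d)^Tz(d')|\le\epsilon .
$$

**Remark 1.** Take any array of radial magnetometers with any positive definite noise covariance. Its whitened channels have the form (2.1), and their harmonic functions can be approximated by harmonic polynomials. Theorem 1 therefore reproduces its kernel to any accuracy.

**Remark 2.** With no sources, the correlation between the minimum variance outputs at $d$ and $d'$ is $K_n(d,d')/\{K_n(d,d)K_n(d',d')\}^{1/2}$. By Lemma 2, $z$ can be prescribed at finitely many dipoles with distinct locations. Hence independent noise can approximate any correlation matrix among the reconstructed time-courses, for all large $n$.

### 3.2 Single source

**Proposition 1.** *Let $q=1$.*

*(a) For every noise profile, TAB attains its maximum over $\mathcal D$ at $d_1$.*

*(b) Let the noise be Gaussian and independent of the source. Fix $J$, $\epsilon>0$ and $p$ dipoles with distinct locations, and place the source at one of them uniformly at random. There is a profile for which the following holds for all large $n$. The index at the source is at least $(1-\epsilon)\mathrm{LT}_1$, yet no procedure based on $J$ time instants identifies the dipole with probability above $1/p+\epsilon$, even if it knows $\Sigma$.*

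### 3.3 Multiple sources

A *configuration* consists of weights $\omega_1,\dots,\omega_q\ge0$ and unit vectors $e_1,\dots,e_q$ in a Euclidean space of any dimension. Put

$$
\Psi(u)=\sum_k\omega_k(u^Te_k)^2\rho_k .
$$

Let $G\in[1,\infty]$ be the least constant such that

$$
\|\Psi(u)\|^2\le G\max_k\|\Psi(e_k)\|^2 \tag{3.1}
$$

for all configurations and all unit vectors $u$. It depends only on the directions $a_k=\rho_k/\|\rho_k\|$.

**Theorem 2.** *(a) If $G<\infty$, then $\mathrm{TAB}(d)\le G\max_k\mathrm{TAB}(d_k)$ for every dipole $d$ and every noise profile.*

*(b) Let $d^*=(r^*,\xi^*)\in\mathcal D$, $0<\epsilon\le\min_k|r_k-r^*|$ and $0<G'<G$. There is a profile such that, for all large $n$,*

$$
\mathrm{TAB}(d^*)>G'\max\{\mathrm{TAB}(r,\xi):(r,\xi)\in\mathcal D,\ |r-r^*|\ge\epsilon\}. \tag{3.2}
$$

The maximum in (3.2) includes all the true sources. Thus $G$ is the exact worst-case segregation coefficient relative to the source with the largest index, wherever the sources and the silent voxel lie.

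Let $\kappa$ be the distance from the origin to the convex hull of $a_1,\dots,a_q$.

**Theorem 3.** *(a) $G=1$ if $q=1$, and $G>1$ whenever $q\ge2$.*

*(b) If $\langle\rho_j,\rho_k\rangle\ge0$ for all $j,k$, then*

$$
G\le\frac{(1+\sqrt q)^2}{4},
$$

*with equality when $a_1=\dots=a_q$.*

*(c) $G$ is finite if and only if $\kappa>0$, and then $G\le q/\kappa$. For all $q\ge2$, $J_0\ge2$ and $\kappa\in(0,1]$, there are sources with this $\kappa$ and $G\ge\lfloor q/2\rfloor/(9\kappa)$.*

By part (a), the global peak over $\mathcal D$ can be displaced as soon as there are two sources. An orientation rule might happen to miss the false peak at $\xi^*$. The next theorem covers every such rule.

**Theorem 4.** *Let $q\ge3$ and $\rho_1=\dots=\rho_q$. Let $0<|r^*|\le R_0$, $0<\epsilon\le\min_k|r_k-r^*|$ and $G'>0$. A profile for which (3.2) holds, for all large $n$, simultaneously for every orientation $\xi^*$ at $r^*$ exists if and only if*

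$$
G'<\frac{(1+\sqrt{q/2})^2}{4}.
$$

**Remark 3.** The constant in Theorem 3(b) is about $1.46$ for two sources and equals $4$ for nine. The constant in Theorem 4 is about $1.24$ for three sources and $2.44$ for nine.

For fixed large $n$, the normalized index is jointly continuous in the dipole and the autocovariances. The false peak of Theorem 4 therefore persists, with probability tending to one as $J\to\infty$, under any consistent estimator of the autocovariances.

### 3.4 Weak noise

**Theorem 5.** *Let $d^*=(r^*,\xi^*)\in\mathcal D$, with $r^*$ different from every $r_k$.*

*(a) There are constants $c_1,n_0$, not depending on $v$, such that for $n\ge n_0$ and $V=\int_\Omega v$,*

$$
\Big|\frac{\mathrm{TAB}(d_k)}{\mathrm{LT}_k}-1\Big|\le c_1\Big(\frac1n+V\Big),\qquad
\mathrm{TAB}(d^*)\le c_1\Big(\frac1n+V\Big)^2\max_k\mathrm{LT}_k .
$$

*(b) There is a profile $v$ such that, for each $t\in(0,1]$, the profile $tv$ gives*

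$$
\liminf_{n\to\infty}\mathrm{TAB}(d^*)\ge t^2\,\mathrm{LT}_1/49 .
$$

**Remark 4.** Because (a) is uniform in $v$, the segregation rate $n^{-2}$ persists when $V=O(1/n)$. Its proof also shows that each $\mathbf x_k$ is at distance of order $\sqrt n$ from the span of the others. The sources in all our examples are therefore well separated in the sense of Zhang and Su.

## 4 Discussion and conclusion

For one source, no noise profile moves the maximum of TAB away from the true dipole. For two or more sources, a profile can put the peak near any silent voxel, and adding sensors does not remove it. What remains under arbitrary noise levels is a bound on the height of the false peak, and that bound fails exactly when some mixture of the sources is white at the lags used.

These results do not contradict Theorem 1 of Zhang and Su (2015). They show how far it extends to noise at every voxel. Theorems 2–4 concern the TAB index. They do not assert that the sources are unidentifiable, since the lagged autocovariances are unaffected by $v$. Proposition 1(b) applies to all procedures, but its profile depends on $J$.

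Our profiles vary sharply and are concentrated in a layer of the head outside the scanned ball. We do not claim that they are physiological, and we give no explicit bound on the required $n$. The proof of Theorem 1 uses spherical symmetry. By contrast, the upper bound in Theorem 2(a) holds for any nonzero lead fields and any positive definite $\Sigma$. It remains to find the exact worst case when $\sup v/\inf v$ is constrained.

## Appendix: Proofs

### Auxiliary results

The first two lemmas are classical facts about harmonic approximation. We include their short proofs.

**Lemma 1.** *For each harmonic polynomial $P$ and $\epsilon>0$, there are weights $w\in\mathbb R^n$ with $|w|^2=O(1/n)$ and $\sup_\Omega|\nabla H_w-\nabla P|\le\epsilon$ for all large $n$.*

*Proof.* Let $B$ be a closed concentric ball with radius in $(1,R)$. Consider on $B$ the potentials $\int\psi(s)|s-r|^{-1}Q(ds)$, with $\psi$ continuous.

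Suppose a signed measure $\nu$ on $B$ annihilates them all. Then $U(s)=\int|s-r|^{-1}\nu(dr)$ vanishes on the support of $Q$. It vanishes on $|s|=R$ by analyticity, and outside that sphere by the maximum principle. Expanding $|s-r|^{-1}$ in solid harmonics gives $\int P\,d\nu=0$.

By the Hahn–Banach theorem, $P$ is a uniform limit of such potentials on $B$. For a fixed $\psi$, put $w_i=\psi(s_i)/n$. By (B1) and equicontinuity, $H_w$ converges uniformly on $B$ to the potential of $\psi$. Interior gradient estimates complete the proof. ∎

**Lemma 2.** *The gradient of a harmonic polynomial can be prescribed arbitrarily at finitely many distinct points.*

*Proof.* Otherwise there are vectors $\xi_j$, not all zero, with $\sum_j\xi_j\cdot\nabla P(r_j)=0$ for all harmonic $P$. The same expansion gives $\sum_j\xi_j\cdot(s-r_j)/|s-r_j|^3=0$ for large $|s|$. By analyticity this holds for all $s$ other than the $r_j$. Letting $s\to r_j$ forces $\xi_j=0$, a contradiction. ∎

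The next lemma is the main construction. Let $\mathbb S$ be the unit sphere, and let $\mu$ be a function on $\mathbb S$ lying between two positive constants. For continuous $f$ with $\int_{\mathbb S}f=0$, define

$$
\mathcal E(\phi)=\int_{\mathbb S}\mu|\nabla\phi|^2,\qquad
\|f\|_\mu^2=\sup_{\phi\in H^1(\mathbb S)}\Big\{2\int f\phi-\mathcal E(\phi)\Big\}.
$$

Equivalently, $\|f\|_\mu=\sup\{\int f\phi:\mathcal E(\phi)\le1\}$. By the Poincaré inequality, this norm is continuous under uniform convergence.

**Lemma 3.** *Let $\mathcal F\subset C(\mathbb S)$ be a compact set of functions with integral zero, and let $p_1,\dots,p_D\in C(\mathbb S)$. For each $\epsilon>0$ there is such a $\mu$ with*

$$
\sup_{f\in\mathcal F}\Big|\,\|f\|_\mu^2-\sum_a\Big(\int fp_a\Big)^2\Big|\le\epsilon .
$$

*Proof.* *Step 1: islands.* We find $\theta>0$ and disjoint closed topological discs $E_1,\dots,E_D$, with smooth boundaries, for which

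$$
m_a(f)=\theta^{-1}\int_{E_a}f
$$

is as close as we wish to $\int fp_a$, uniformly on $\mathcal F$.

Since $\int f=0$, we may add constants to make every $p_a$ positive. The family $\mathcal F$ is bounded and equicontinuous. So, with uniformly small error, we can replace each measure $p_a(y)\,dy$ by finitely many positive point masses. We take all these points distinct. Replace each mass by a cap around its point, with area $\theta$ times the mass. For small $\theta$ the caps are disjoint and the further error is small. Fix this $\theta$.

The complement in $\mathbb S$ of finitely many disjoint smooth closed discs is connected. Any two of the discs can therefore be joined by a simple arc avoiding the others. Thickening the arc and rounding the corners merges the two into one smooth disc, with arbitrarily little added area. Repeat this until the caps belonging to each $a$ form a single disc $E_a$. Keep the total added area small compared with $\theta$.

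*Step 2: moats.* Let $\ell_a$ be the length of $\partial E_a$, and put $N_a=\{y:0<\operatorname{dist}(y,E_a)\le\tau\}$. For small $\tau$, the sets $E_a\cup N_a$ are disjoint smooth discs, so their complement $O$ is connected. Set

$$
\mu=\theta^2\tau/\ell_a\ \text{ on }N_a,\qquad \mu=L\ \text{ elsewhere}.
$$

Fix $\tau$ and let $L\to\infty$. We claim that $\|f\|_\mu$ decreases to the seminorm $\|f\|_*$ defined by the same supremum, restricted to functions that are constant on $O$ and on each $E_a$.

Clearly $\|f\|_\mu\ge\|f\|_*$. The mean-zero maximizers are bounded in $H^1$, and their gradients tend to zero in $L^2$ off the moats. Any weak limit thus belongs to the restricted class. Lower semicontinuity of the energy on the moats proves the claim. By Dini's theorem, the convergence is uniform on $\mathcal F$.

*Step 3: thin moats.* Normalize a restricted function so that $\phi=0$ on $O$, and write $\phi=c_a/\theta$ on $E_a$. Let $\mathcal E_a$ be its energy on $N_a$. In normal coordinates $(s,t)\in\partial E_a\times(0,\tau)$, the area element is $\{1+O(\tau)\}\,ds\,dt$. Here constants may depend on $\theta$, the islands and $\mathcal F$.

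On almost every normal segment, $\sup_t\phi(s,t)^2\le\tau\int_0^\tau(\partial_t\phi)^2dt$. Integrating in $s$ gives

$$
\ell_a\theta^{-2}c_a^2\le\int\sup_t\phi(s,t)^2\,ds\le\{1+O(\tau)\}\,\ell_a\theta^{-2}\mathcal E_a .
$$

Hence $c_a^2\le\{1+O(\tau)\}\mathcal E_a$ and $|\int_{N_a}f\phi|=O(\tau)\mathcal E_a^{1/2}$. In particular,

$$
\int f\phi=\sum_ac_am_a(f)+O(\tau)\,\mathcal E(\phi)^{1/2}.
$$

Conversely, for any $c_a$, the choice $\phi=c_a\theta^{-1}(1-t/\tau)$ on $N_a$ has $\mathcal E_a=\{1+O(\tau)\}c_a^2$. Together these give

$$
\|f\|_*=\Big\{\sum_am_a(f)^2\Big\}^{1/2}+O(\tau)
$$

uniformly on $\mathcal F$. Choose the islands, then $\tau$, then $L$. ∎

For $j=1$, the next lemma rests on the known inequality $\|\lambda\|_1\|\lambda\|_\infty\le\frac12(1+\sqrt q)\|\lambda\|_2^2$; see the problems in Section 2.2 of Golub and Van Loan (1996).

**Lemma 4.** *Let $j\in\{1,2\}$, $q>j$ and $t=(1+\sqrt{q/j})^{-1}$. For a configuration, let $M=\sum_k\omega_ke_ke_k^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if needed. Then*

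$$
\max_ke_k^TMe_k\ge2t\lambda_j .
$$

*There is a configuration with positive weights, $\lambda_1=\lambda_j=1$, and $e_k^TMe_k=2t$ for every $k$.*

*Proof.* We may assume $M\neq0$. Since $\sum_k\omega_ke_k^TMe_k=\operatorname{tr}M^2$ and $\sum_k\omega_k=\operatorname{tr}M$, the maximum is at least $\operatorname{tr}M^2/\operatorname{tr}M$.

At most $q$ eigenvalues are nonzero. We have $\lambda_j\lambda_i\le\lambda_i^2$ for $i\le j$, and $2\lambda_j\lambda_i\le t\lambda_j^2+\lambda_i^2/t$ for $i>j$. Also $j\lambda_j^2\le\sum_{i\le j}\lambda_i^2$. Since $1+(q/j-1)t/2=1/(2t)$, summing over $i\le q$ gives $2t\lambda_j\operatorname{tr}M\le\operatorname{tr}M^2$.

For equality, let $\Pi$ be a $q\times q$ orthogonal projection of rank $j$ with constant diagonal. One may take entries $1/q$ when $j=1$, and $(2/q)\cos\{2\pi(k-k')/q\}$ when $j=2$. Put $M=\Pi+t(I-\Pi)$, and let $\omega_k^{1/2}e_k$ be the columns of $M^{1/2}$. Then

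$$
e_k^TMe_k=\frac{(M^2)_{kk}}{M_{kk}}=\frac{1+(q/j-1)t^2}{1+(q/j-1)t}=2t. \qquad∎
$$

### Proof of Theorem 1

Fix $R_1\in(R_0,1)$. For $H$ harmonic near $\Omega$ and $\varrho\in[R_1,1]$, put $\phi_\varrho(y)=H(\varrho y)$ on $\mathbb S$. At $r=\varrho y$ we have $|r\times\nabla H(r)|=|\nabla\phi_\varrho(y)|$. Differentiating the Poisson formula gives

$$
\xi\cdot\nabla H(r)=\int_{\mathbb S}f_{d,\varrho}\,\phi_\varrho,\qquad d=(r,\xi)\in\mathcal D .
$$

Here $f_{d,\varrho}(y)$ is jointly continuous in $(d,\varrho,y)$ and has integral zero.

Apply Lemma 3 with $\mathcal F=\{f_{d,R_1}\pm f_{d',R_1}:d,d'\in\mathcal D\}$ and $p_a(y)=P_a(R_1y)$. Write

$$
\mathbf x=\mathbf x(d)\pm\mathbf x(d'),\qquad z=z(d)\pm z(d'),\qquad f_\varrho=f_{d,\varrho}\pm f_{d',\varrho}.
$$

The lemma gives $|\,\|f_{R_1}\|_\mu^2-|z|^2|\le\epsilon$. For small $h>0$, define the profile

$$
v(\varrho y)=h+h^{-1}\varrho^{-2}\mu(y)\,1\{R_1<\varrho<R_1+h\}.
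$$

We use the identity $\mathbf x^T\Sigma^{-1}\mathbf x=\sup_w(2w^T\mathbf x-w^T\Sigma w)$.

*Upper bound.* By (2.1) with $H=H_w$,

$$
2w^T\mathbf x-w^T\Sigma w\le\frac1h\int_{R_1}^{R_1+h}\Big\{2\int f_\varrho\phi_\varrho-\mathcal E(\phi_\varrho)\Big\}d\varrho\le\sup_{R_1\le\varrho\le R_1+h}\|f_\varrho\|_\mu^2 .
$$

For small $h$ this is at most $|z|^2+2\epsilon$, for all $n$, $d$ and $d'$.

*Lower bound.* Restrictions of harmonic polynomials are dense in $H^1(\mathbb S)$, and $\mathcal F$ is compact. Hence there is a finite list of harmonic polynomials such that, for each $f\in\mathcal F$, one of the corresponding functions $\phi_{R_1}$ attains the supremum defining $\|f\|_\mu^2$ to within $\epsilon$.

For each $H$ on this list, $\int v|r\times\nabla H|^2\to\mathcal E(\phi_{R_1})$ as $h\to0$. Fix $h$ so that these errors are below $\epsilon$ and the upper bound holds. This choice does not involve $\sigma_0$.

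Now apply Lemma 1 to each polynomial on the list. The profile is bounded and $\sigma_0^2|w|^2\to0$. Therefore $\mathbf x^T\Sigma^{-1}\mathbf x\ge|z|^2-4\epsilon$ for all large $n$, uniformly in $d$ and $d'$.

Polarization gives $|K_n(d,d')-z(d)^Tz(d')|\le2\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### Proof of Proposition 1

(a) The Cauchy–Schwarz inequality gives $\pi_1(d)\le\pi_1(d_1)$.

(b) By Lemma 2, there is a one-channel virtual array with $z=L$ at all $p$ dipoles. Apply Theorem 1 with accuracy $\epsilon'$. At the source, (2.3) gives $\pi_1=A/(1+A)$ with $A\ge\gamma_1(L^2-\epsilon')$. This proves the first claim for large $L$.

Any two of the $p$ lead fields satisfy $(\mathbf x-\mathbf x')^T\Sigma^{-1}(\mathbf x-\mathbf x')\le4\epsilon'$. Condition on the time-course and use convexity of the Kullback–Leibler divergence. The divergence between the two laws of the data is then at most $2J\gamma_1\epsilon'$. By Pinsker's inequality, the probability of success is at most $1/p+(J\gamma_1\epsilon')^{1/2}$. Take $\epsilon'$ small. ∎

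### Proof of Theorem 2

(a) Let $e_k$ and $u$ be the unit vectors along $C^{-1/2}\mathbf x_k$ and $C^{-1/2}\mathbf x(d)$, and put $\omega_k=\gamma_k\mathbf x_k^TC^{-1}\mathbf x_k$. Then $\mathrm{TAB}(d)=\|\Psi(u)\|^2$ and $\mathrm{TAB}(d_k)=\|\Psi(e_k)\|^2$. Apply (3.1).

(b) Choose a configuration and a unit vector $u$ with $\|\Psi(u)\|^2>G'\max_k\|\Psi(e_k)\|^2$. By continuity and scaling, we may assume that all weights are positive and that $M=\sum_k\omega_ke_ke_k^T$ has norm below one.

Put $\tilde C=(I-M)^{-1}$. By Lemma 2, there is a virtual array $z^{(1)}$ with

$$
z^{(1)}(d_k)=(\omega_k/\gamma_k)^{1/2}\tilde C^{1/2}e_k,\qquad z^{(1)}(d^*)=\tilde C^{1/2}u. \tag{A.1}
$$

Its sensor covariance is $I+\tilde C^{1/2}M\tilde C^{1/2}=\tilde C$. Its index is therefore $\|\Psi(e_k)\|^2$ at $d_k$ and $\|\Psi(u)\|^2$ at $d^*$.

We next suppress the index elsewhere. Let $\mathcal Z$ consist of the dipoles $(r_k,\pm\xi_k)$ and $(r^*,\pm\xi^*)$. For each $d\in\mathcal D\setminus\mathcal Z$, Lemma 2 supplies a channel that vanishes on $\mathcal Z$ but not at $d$. Channels are polynomials in $(r,\xi)$. By Hilbert's basis theorem, finitely many of them form an array $z^{(2)}$ whose zero set in $\mathcal D$ is exactly $\mathcal Z$.

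Let $T_L$ be the index of the combined array $(z^{(1)},Lz^{(2)})$, where $L>0$. In (2.3), the second block leaves $A$ and $g$ unchanged and adds $L^2|z^{(2)}(d)|^2$ to the denominator. The denominator is now positive throughout $\mathcal D$. Thus $T_L$ is continuous, does not depend on $L$ on $\mathcal Z$, and decreases to zero off $\mathcal Z$ as $L\to\infty$.

Choose $\alpha$ with

$$
\max_k\|\Psi(e_k)\|^2<\alpha<\|\Psi(u)\|^2/G' .
$$

The compact sets $\{d:|r-r^*|\ge\epsilon,\ T_L(d)\ge\alpha\}$ decrease in $L$ and have empty intersection. One of them is therefore empty, and for that $L$ the virtual array satisfies (3.2).

The denominator in (2.3) is bounded away from zero for this array. Uniform approximation of its kernel thus gives uniform approximation of its index. Theorem 1 completes the proof. ∎

### Proof of Theorem 3

Absorb $\|\rho_k\|$ into $\omega_k$, so that $\Psi(u)=\sum_k\omega_k(u^Te_k)^2a_k$. Write $\Psi_*=\max_k\|\Psi(e_k)\|$, and let $b_0,b_1,\dots$ be orthonormal vectors. The case $q=1$ is immediate, so let $q\ge2$.

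*Part (b).* Suppose $\Psi(u)\ne0$, and let $a=\Psi(u)/\|\Psi(u)\|$. This is a nonnegative combination of the $a_k$, so $\langle a,a_k\rangle\ge0$ for every $k$. Put $M=\sum_k\omega_k\langle a,a_k\rangle e_ke_k^T$. Lemma 4 with $j=1$ gives

$$
\|\Psi(u)\|=u^TMu\le\frac{1+\sqrt q}2\max_k\langle a,\Psi(e_k)\rangle\le\frac{1+\sqrt q}2\,\Psi_* .
$$

When all $a_k$ coincide, the extremal configuration of Lemma 4 gives equality.

*Part (c), upper bound.* Consider the tensor $\mathcal M=\sum_k\omega_k\,a_k\otimes e_k\otimes e_k$ with its Hilbert norm. Then

$$
\|\Psi(u)\|^2\le\|\mathcal M\|^2=\sum_k\omega_k\langle a_k,\Psi(e_k)\rangle\le\Psi_*\sum_k\omega_k .
$$

By the definition of $\kappa$,

$$
\|\Psi(e_k)\|\ge\kappa\sum_i\omega_i(e_k^Te_i)^2\ge\kappa\omega_k .
$$

Hence $\sum_k\omega_k\le q\Psi_*/\kappa$, and $G\le q/\kappa$.

*Part (c), the case $\kappa=0$.* Choose weights with $\sum_k\omega_ka_k=0$ and, say, $\omega_1>0$. Put $e_k=\sqrt{1-s}\,b_0+\sqrt s\,b_k$ and $u=(b_0+b_1)/\sqrt2$. Then

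$$
\Psi(e_k)=(2s-s^2)\omega_ka_k,\qquad\Psi(u)=\{s/2+\sqrt{s(1-s)}\}\,\omega_1a_1 .
$$

Letting $s\to0$ shows that $G=\infty$.

*Part (c), lower bound.* In orthonormal coordinates on a plane in $\mathbb R^{J_0}$, put $a_\pm=(\kappa,\pm\sqrt{1-\kappa^2})$. Their convex hull is at distance $\kappa$ from the origin. Small multiples of them are autocorrelation vectors, since $1+2\sum_l\rho(l)\cos(l\omega)$ is then a positive spectral density.

Let $m=\lfloor q/2\rfloor$, and choose $s\in(0,1]$ with $s+(m-1)s^2=\kappa$. For each $k\le m$ take two sources of weight one:

$$
a_+\ \text{ with }\ e_k^+=\sqrt{1-s}\,b_k+\sqrt s\,b_0,\qquad a_-\ \text{ with }\ e_k^-=b_k .
$$

If $q$ is odd, repeat one of these with weight zero. We have

$$
\Psi(e_k^+)=\{1+(m-1)s^2\}a_++(1-s)a_-,\qquad\Psi(e_k^-)=(1-s)a_++a_- .
$$

Since $\|a_++a_-\|=2\kappa$, it follows that $\Psi_*\le3\kappa$.

By the triangle inequality, $\|\Psi(u)\|\ge\sum_k\{(u^Te_k^+)^2-(u^Te_k^-)^2\}$. On the span of $b_0$ and $m^{-1/2}\sum_{k=1}^mb_k$, this quadratic form has matrix

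$$
\begin{pmatrix}ms&\sqrt{ms(1-s)}\\ \sqrt{ms(1-s)}&-s\end{pmatrix}.
$$

Its largest eigenvalue satisfies $\lambda\ge ms$, and so $\lambda^2=(m-1)s\lambda+ms\ge m\kappa$. Therefore $G\ge m\kappa/(3\kappa)^2=m/(9\kappa)$.

*Part (a).* Put $c=\langle a_1,a_2\rangle$. If $c=-1$, then $\kappa=0$ and $G=\infty$. Otherwise take $\omega_1=\omega_2=1$ and $e_1^Te_2=t$, and let $u$ bisect $e_1$ and $e_2$. Give any other source weight zero and direction $e_1$. Then

$$
\|\Psi(u)\|^2=\tfrac12(1+c)(1+t)^2,\qquad\Psi_*^2=1+2ct^2+t^4 .
$$

These agree at $t=1$, where their derivatives are $2(1+c)$ and $4(1+c)$. The first is therefore larger for $t$ slightly below one. ∎

### Proof of Theorem 4

Let $t=(1+\sqrt{q/2})^{-1}$, so that the stated constant is $(2t)^{-2}$.

*Necessity.* In the notation of the proof of Theorem 2(a), $\mathrm{TAB}(d)=(u^TMu)^2\,\mathrm{LT}_1$, where $M=\sum_k\omega_ke_ke_k^T$. As $\xi^*$ varies, $u$ runs through the unit circle of a plane. By the Courant–Fischer theorem, some orientation has $u^TMu\le\lambda_2$. By Lemma 4, its index is at most $(2t)^{-2}\max_k\mathrm{TAB}(d_k)$.

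*Sufficiency.* Take the extremal configuration of Lemma 4 with $j=2$, and halve its weights. Let $U$ be an isometry from the plane $\{\xi:\xi\cdot r^*=0\}$ onto the top eigenspace of $M$. Repeat the proof of Theorem 2(b) with two changes. In (A.1), prescribe $z^{(1)}(r^*,\xi)=\tilde C^{1/2}U\xi$ for all $\xi$, which Lemma 2 permits. Also include all dipoles at $r^*$ in $\mathcal Z$.

The virtual index is then $\mathrm{LT}_1/4$ for every orientation at $r^*$, and $t^2\,\mathrm{LT}_1$ at each source. The rest of the argument is unchanged. ∎

### Proof of Theorem 5

(a) By Lemma 2, choose polynomials dual to the $3(q+1)$ gradient components at $r_1,\dots,r_q,r^*$. Approximate them by Lemma 1, so that the resulting matrix of gradient components is within $1/2$ of the identity in operator norm. Inverting this matrix gives weights $w_k$, independent of $v$, with

$$
w_k^T\mathbf x_j=1\{j=k\},\qquad w_k^T\mathbf x(d^*)=0,\qquad|w_k|^2=O(1/n),\qquad\sup_\Omega|\nabla H_{w_k}|=O(1).
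$$

By (2.1), $w_k^T\Sigma w_k=O(\zeta)$, where $\zeta=1/n+V$.

We have $\gamma_k\mathbf x_k=Cw_k-\Sigma w_k$. If $w_k^T\mathbf x=0$, then the Cauchy–Schwarz inequality and $C\succeq\Sigma$ give

$$
(\gamma_k\mathbf x_k^TC^{-1}\mathbf x)^2=(w_k^T\Sigma C^{-1}\mathbf x)^2\le(w_k^T\Sigma w_k)(\mathbf x^TC^{-1}\mathbf x).
$$

Hence $\pi_k(d^*)=O(\zeta)$, and $\pi_k(d_j)=O(\zeta)$ for $j\ne k$. Moreover,

$$
1\ge\pi_k(d_k)=\gamma_k\mathbf x_k^TC^{-1}\mathbf x_k\ge\frac{\gamma_k}{w_k^TCw_k}=1-O(\zeta).
$$

Substitution in (2.2) proves (a).

(b) Choose a virtual array with $\gamma_k^{1/2}z(d_k)=b_k$ and $z(d^*)=b_0+b_1$. Let $v$ be the profile given by Theorem 1 with accuracy $\epsilon$. Under $tv$, the kernel is $t^{-1}$ times the kernel for $v$ with sensor variance $\sigma_0^2/t$. The latter is within $\epsilon$ of the virtual kernel for large $n$.

Write $A_0,g_0,K_0$ for the quantities $A$, $g$ and $K_n(d^*,d^*)$ computed from the latter kernel. By (2.3),

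$$
\frac{\pi_k(d^*)}t=\frac{\{(tI+A_0)^{-1}g_0\}_k^2}{K_0-g_0^T(tI+A_0)^{-1}g_0}.
$$

For the virtual kernel, $A_0=I$, $g_0=(1,0,\dots,0)^T$ and $K_0=2$. The right side is then $\{(1+t)(1+2t)\}^{-1}\ge1/6$ for $k=1$, and zero otherwise. It is continuous in $(A_0,g_0,K_0)$ at this point, uniformly in $t\in[0,1]$. So a single small $\epsilon$ gives $\|\sum_k\pi_k(d^*)\rho_k\|\ge t\|\rho_1\|/7$ for every $t\in(0,1]$, once $n$ is large. ∎
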